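# How Much Can a Reuse Certificate Be Improved? A Cube-Root Law and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework reuses past experiments by averaging their estimates and bounding the error over sets of possible study mechanisms. We determine how much any other estimator can gain over the best such average. Consider $K$ studies with independent Gaussian errors of standard deviations $s_i$, connected mechanism sets $U_i$, and a smooth effect surface of slope at most $L$. Put $\Lambda=\sum_i(L\operatorname{diam}U_i/s_i)^2$ and $\Phi=\min\{K,1+\Lambda^{1/3}\}$. In every dimension, the best 95% certificate with fixed signed weights is within a factor $6\Phi$ of the minimax error radius. For every $K$ and $\Lambda>0$, a planar archive shows that a factor $\Phi/51$ is necessary. We then show that, in the worst case, efficient methods recover almost none of this loss. Unless $\mathsf{NP}=\mathsf{RP}$, for every $\varepsilon>0$ every polynomial-time estimator loses a factor $\Phi^{1-\varepsilon}$ on a sequence of archives with growing dimension and $\Phi\to\infty$. This holds even for affine surfaces and line-segment mechanism sets, where fixed weights achieve $8\Phi$ in polynomial time.

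## 1 Introduction

An archived experiment rarely records everything that determines its effect. An analyst who reuses it therefore knows only a set of settings in which it might have been run. The usual response is to average several studies and allow for the worst setting in each set. We ask how much accuracy this response gives away.

Suppose that every study departed from the target protocol in a documented direction, but by an unknown amount. Any fixed average can be biased, however many studies there are. Yet studies whose direction is nearly orthogonal to the gradient of the effect are almost unbiased. The gradient is unknown, so the reports do not say which studies these are. A rule that looks at the outcomes may still profit from them.

The framework of *When Can Experiments Be Reused?* (Anonymous, 2027), which we call the source paper, raises this possibility directly. Its Theorem 5.2 remains valid when weights depend on outcomes. Its Algorithm 1 does not use that freedom, because it minimizes a radius in which outcomes do not appear. Its minimax result, Theorem 5.4, covers a single known anchor. The value of outcome-dependent rules under mechanism uncertainty is left open.

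All results below concern 95% error radii under independent Gaussian noise. Our contributions are:

(i) **A limit on every possible improvement.** For connected mechanism sets, no estimator beats the best fixed signed weights by more than $6\Phi$. The bound does not depend on the dimension, the curvature, or the shapes of the sets.

(ii) **A matching example.** In the plane, an average of an outcome-selected subset of studies gains a factor of order $\Phi$. No outcome-independent radius for the weights can certify this gain.

(iii) **A matching computational barrier.** Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator is within $\Phi^{1-\varepsilon}$ of minimax on all large segment archives of unrestricted dimension. For affine surfaces and segments, fixed weights therefore have the best worst-case exponent of any efficient method.

(iv) **The boundary of the law.** Without connectedness, the sharp worst-case factor is of order $1+\sqrt\Lambda$, and five studies attain it.

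Section 2 reviews earlier work. Sections 3–4 define the model and the competing rules. Section 5 states the results, and Section 6 discusses their scope. The appendix contains the proofs.

## 2 Literature Review

Three lines of work are relevant. The first concerns linear estimation of a linear functional. Over a convex parameter set in Gaussian noise, affine procedures are within a constant of minimax (Donoho, 1994; see also Armstrong & Kolesár, 2018). Uncertain mechanisms destroy convexity. Cai & Low (2004), the closest statistical predecessor, show that linear risk is then governed by the convex hull and can be much larger than minimax risk. Juditsky & Nemirovski (2020) give near-optimal estimates for unions of convex sets, at a cost that grows with the number of pieces. We use the convex-hull principle and determine the exact order of the gap that uncertain mechanisms create.

The second line concerns regression with an uncertain design. El Ghaoui & Lebret (1997) and Bekri et al. (2023) construct robust estimates by convex optimization. The latter call their estimates "presumably good", since they optimize computable upper bounds on risk. We compare this approach with the minimax benchmark for a scalar target and row-wise uncertainty. Fankhauser & Peled (2026) and Dunias (2026) study identified sets for regressions with interval-valued or missing covariates.

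The third line concerns computation. Bounding the solutions of interval linear systems is NP-hard (Rohn & Kreinovich, 1995), as is finding a shortest vector whose inner products with given vectors are all large in magnitude (Luo et al., 2007). Such results do not exclude a good estimator, because their hard instances may also have large minimax risk. Zhang et al. (2014) do separate efficient from unrestricted estimators under a worst-case complexity assumption, for sparse regression. Our separation needs no sparsity and concerns one scalar. To our knowledge, neither it nor the law in (i)–(ii) has appeared before.

Our proofs borrow the sign argument of Bang (1951), the min–max formula of isotonic regression (Robertson et al., 1988), the $\pi/2$ theorem of Nesterov (1998), and the self-reduction argument of Selman (1979).

## 3 Decision Problem

### 3.1 Archives, worlds, and target

Let $\mathcal M\subset\mathbb R^p$ be compact and convex with nonempty interior. Unmarked norms are Euclidean. An *archive* specifies nonempty compact sets $U_1,\dots,U_K,U_\star\subseteq\mathcal M$, noise levels $s_i>0$, bias envelopes $\beta_i\ge0$, and constants $L>0$, $H\ge0$.

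As in the source paper, $\mathcal F=\mathcal F_{L,H}$ consists of the differentiable surfaces with $\|\nabla\mu\|\le L$ and $H$-Lipschitz gradient. A *world* is a choice of $\mu\in\mathcal F$, mechanisms $m_i\in U_i$ and $m_\star\in U_\star$, and biases $|b_i|\le\beta_i$. Its study means are $\theta_i=\mu(m_i)+b_i$, and its target is $\tau_\star=\mu(m_\star)$. Thus the mechanism sets are taken to be valid, which is the source paper's case $\eta=0$.

### 3.2 Assumptions and benchmark

**Assumption 3.1** (Gaussian summaries). *We observe $y_i=\theta_i+\xi_i$, with independent $\xi_i\sim\mathsf N(0,s_i^2)$.*

**Assumption 3.2** (Connected mechanism sets). *Each of $U_1,\dots,U_K$ is connected.*

Assumption 3.1 is in force throughout. Assumption 3.2 includes all convex sets, and Section 5.4 examines its removal. A *segment archive* is one in which every mechanism set is a line segment or a point.

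The *radius* of a possibly randomized estimator $T$, and the minimax radius, are

$$r(T)=\inf\Big\{r:\sup_{\text{worlds}}\mathbb P(|T-\tau_\star|>r)\le0.05\Big\},\qquad r^*=\inf_T r(T).$$

Two further quantities can be read from the archive:

$$\Lambda=\sum_{i=1}^K\Big(\frac{L\operatorname{diam}U_i}{s_i}\Big)^2,\qquad \Phi=\min\{K,\,1+\Lambda^{1/3}\}.$$

Each summand compares a study's mechanism ambiguity with its sampling error.

## 4 Fixed and Outcome-Adaptive Weights

### 4.1 The best fixed-weight certificate

For $\alpha\in\mathbb R^K$, define

$$\operatorname{Bias}(\alpha)=\sup_{\text{worlds}}\Big|\tau_\star-\sum_i\alpha_i\theta_i\Big|,\qquad R(\alpha)=\operatorname{Bias}(\alpha)+2\Big(\sum_i\alpha_i^2s_i^2\Big)^{1/2},\qquad \rho=\inf_\alpha R(\alpha).$$

Constants belong to $\mathcal F$, so finite bias requires $\sum_i\alpha_i=1$. The estimator $\alpha\cdot y$ has radius at most $R(\alpha)$, and hence $r^*\le\rho<\infty$.

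Conversely, any affine estimator $\alpha_0+\alpha\cdot y$ has radius at least $1.95$ standard deviations. By the symmetry of the set of worlds, its radius is also at least $\operatorname{Bias}(\alpha)$. The best affine radius therefore lies between $\rho/3$ and $\rho$.

At $\zeta=0.05$, both radii $R_2$ and $R_\infty$ of the source paper are at least $R(\alpha)$. So $\rho$ is what remains after allowing signed weights, evaluating the bias exactly, and dropping the selection penalty.

### 4.2 An outcome-adaptive rule

For even $N\ge4$ and $j\in\mathbb Z_N$, put $u_j=(\cos(2\pi j/N),\sin(2\pi j/N))$. The *spoke archive* has $U_j=[0,u_j]$ and $U_\star=\{0\}$. It formalizes the example in Section 1. With the half-circles $A_k=\{k,k+1,\dots,k+N/2\}$, define

$$T_{\rm arc}=\min_k\max_l\ \frac1{|A_k\cap A_l|}\sum_{j\in A_k\cap A_l}y_j.\tag{4.1}$$

Any two half-circles meet, so the rule is well defined. It uses outcome-adaptive simplex weights, exactly as the source paper permits.

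## 5 Main Results

Theorem 5.1 bounds the available improvement, and Theorem 5.2 attains it. Theorem 5.3 shows that it cannot be obtained efficiently in general.

### 5.1 A limit on every possible improvement

**Theorem 5.1** (Cube-root law). *Under Assumptions 3.1–3.2, every archive satisfies*

$$\rho\le\min\{4K+2,\ 4+5\Lambda^{1/3}\}\,r^*\le6\Phi\,r^*.$$

This is a minimax lower bound for each individual archive. If every study's ambiguity $L\operatorname{diam}U_i$ is at most its standard error, fixed weights lose at most $O(K^{1/3})$. However precise the studies become, they lose at most $O(K)$.

The proof finds one surface that varies on most mechanism sets at once. Moving the mechanisms along that surface then conceals a change in the target.

### 5.2 A matching example

**Theorem 5.2** (Sharpness). *For all $L>0$, $H\ge0$, $K\ge1$ and $\Lambda>0$, there is a planar segment archive with these parameters, a known target mechanism, and $\beta_i=0$, such that*

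$$\rho\ge\frac{\Phi}{51}\,r^*.$$

*When $\Phi\ge10$, the inequality holds with $r(T_{\rm arc})$ in place of $r^*$.*

Consider any outcome-independent radius $\widetilde R(\alpha)$ that is valid at level 95% simultaneously over the simplex. It is valid for each fixed $\alpha$, so $\widetilde R(\alpha)\ge\rho/3$ everywhere. Evaluated at the weights chosen by (4.1), it overstates their radius by a factor of order $\Phi$. A certificate of this form tolerates selection but cannot register its benefit.

### 5.3 A matching computational barrier

An *efficient estimator* is a randomized polynomial-time algorithm. It receives a rational segment archive and the outcomes rounded to polynomially many binary places, where it may choose the polynomial. It need not output a certificate.

**Theorem 5.3** (Hardness of estimation). *Assume $\mathsf{NP}\ne\mathsf{RP}$. Fix rational $L>0$ and $H\ge0$, a number $\varepsilon\in(0,1)$, and an efficient estimator $T$. Each of the following holds on some sequence of segment archives with $K\to\infty$, growing dimension, a known target mechanism, and $\beta_i=0$:*

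*(a) $\Phi\to\infty$ and $r(T)\ge(K+\Lambda^{1/3})^{1-\varepsilon}\,r^*\ge\Phi^{1-\varepsilon}r^*$.*

*(b) $s_i\ge L\operatorname{diam}U_i$ for every $i$, and $r(T)\ge K^{1/3-\varepsilon}\,r^*$.*

Part (a) matches both branches of Theorem 5.1 on the same archives. Part (b) shows that the barrier does not rely on unusually precise studies. In (a), the proof also allows $r^*$ to be replaced by the largest possible width of the source paper's refusal region $\Theta_U$ at $\zeta=0.05$. That region contains the missing accuracy, but no efficient estimator can always extract it.

A standard semidefinite relaxation gives the converse.

**Corollary 5.4** (Efficient attainment). *For segment archives with $H=0$, an efficient fixed-weight estimator has radius at most $8\Phi\,r^*$.*

On this class, the best worst-case factor achievable in polynomial time is therefore $\Phi^{1-o(1)}$, unless $\mathsf{NP}=\mathsf{RP}$.

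### 5.4 The boundary: disconnected sets

**Proposition 5.5** (Square-root law). *Without Assumption 3.2, $\rho\le(4+2\sqrt\Lambda)\,r^*$. For every $\Lambda>0$, there is an archive of five two-point sets on the line, with $L=1$ and $H=0$, for which $\rho\ge\sqrt\Lambda\,r^*/801$.*

Thus discrete ambiguity, such as not knowing which of two protocols was used, can make fixed weights arbitrarily inefficient even in a small archive.

## 6 Discussion

The results give refusal a quantitative meaning. For connected sets, $\rho>6\Phi\,\delta_{\rm sci}$ implies that no estimator meets the tolerance $\delta_{\rm sci}$ uniformly at level 95%. When $\rho$ exceeds the tolerance by less, refusal may reflect the restriction to fixed weights. The spoke archive shows that this happens, and Theorem 5.3 rules out a general efficient remedy under its complexity assumption.

Three limits remain. First, Theorem 5.1 concerns the best signed weights, and the source paper's own radius can be larger. Second, Theorem 5.3 is asymptotic and worst-case, and its reduction has very large constants. It does not exclude good algorithms in fixed dimension or for structured archives. Third, Corollary 5.4 is proved only for affine surfaces and segments.

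## References

Anonymous. When can experiments be reused? Certified transport, refusal, and causal bridging. Under review at ICLR, 2027.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

Y. Bekri, A. Juditsky, and A. Nemirovski. On robust recovery of signals from indirect observations. arXiv:2309.06563, 2023.

T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32:552–576, 2004.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

H. Dunias. Finite-sample Hausdorff bounds and Hadamard sensitivity for regressions with MNAR covariates. arXiv:2609.17456, 2026.

L. El Ghaoui and H. Lebret. Robust solutions to least-squares problems with uncertain data. *SIAM Journal on Matrix Analysis and Applications*, 18:1035–1064, 1997.

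M. Fankhauser and G. J. Peled. Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345, 2026.

A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 9, 2020.

Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 18:1–28, 2007.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

J. Rohn and V. Kreinovich. Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 16:415–420, 1995.

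A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proceedings of COLT*, 2014.

## A Proofs of the Main Results

Write $\|x\|_s^2=\sum_ix_i^2/s_i^2$ and $\operatorname{osc}_i\psi=\max_{U_i}\psi-\min_{U_i}\psi$. With $W_i=L\operatorname{diam}U_i$, every $\psi\in\mathcal F$ satisfies $\operatorname{osc}_i\psi\le W_i$.

### A.1 From a mixture of worlds to two worlds

The first two lemmas are standard.

**Lemma A.1** (Two-point bound). *If two worlds have $\|\theta-\theta'\|_s\le3$, then $r^*\ge|\tau_\star-\tau_\star'|/2$. In particular, $L\operatorname{diam}U_\star\le2r^*$.*

*Proof.* A smaller radius would give a test between the worlds whose error probabilities sum to at most $0.1$. By the Neyman–Pearson lemma, the sum is at least $2\,\mathbb P\{\mathsf N(0,1)>3/2\}>0.13$. For the second claim, take a linear surface of slope $L$ along a diameter of $U_\star$ and change only $m_\star$. □

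**Lemma A.2** (Duality). *For each $\rho'<\rho$, there is a finitely supported random world with $\mathbb E\tau_\star>\rho'$ and $\|\mathbb E\theta\|_s\le2$.*

*Proof.* Let $\mathcal T$ be the set of pairs $(\tau_\star,\theta)$ generated by worlds. It is symmetric and contains zero. Put

$$Q=\operatorname{conv}\mathcal T+\{(0,e):\|e\|_s\le2\},\qquad \omega(\theta)=\sup\{\tau:(\tau,\theta)\in Q\}.$$

It suffices to show $\omega(0)\ge\rho$, so assume $\omega(0)<\infty$. The function $\omega$ is concave and exceeds $-\infty$ near zero. It therefore has a supergradient $\alpha$ at zero. Hence

$$\omega(0)\ge\sup_{(\tau,\theta)\in Q}(\tau-\alpha\cdot\theta)=R(\alpha)\ge\rho.\qquad\square$$

Fix such a random world, with surface $\mu$, and put $w_i=\mathbb E\operatorname{osc}_i\mu\le W_i$.

**Lemma A.3** (Concealment). *Suppose $\psi\in\mathcal F$ and $t\in(0,2]$ satisfy*

$$\sum_i\frac{(tw_i-\operatorname{osc}_i\psi)_+^2}{s_i^2}\le4.\tag{A.1}$$

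*If Assumption 3.2 holds, or if $\psi=0$, then $\rho'\le(2+4/t)\,r^*$.*

*Proof.* Let $f=\mathbb E\mu$, $\bar b=\mathbb Eb$ and $\bar\theta=\mathbb E\theta$. For every $x\in U_i$,

$$|f(x)+\bar b_i-\bar\theta_i|=|\mathbb E\{\mu(x)-\mu(m_i)\}|\le w_i.\tag{A.2}$$

Fix $x_\star\in U_\star$. The same argument and Lemma A.1 give $f(x_\star)\ge\rho'-2r^*$.

Put $\lambda=t/4\le1/2$. Since $\mathcal F$ is convex and symmetric, it contains $\mu_\pm=\psi/2\pm\lambda f$. Form two worlds with these surfaces, biases $\pm\lambda\bar b$, and target mechanism $x_\star$. Place study $i$ at $x$ in the first world and at $x'$ in the second. By (A.2), its two means differ by $2\lambda\bar\theta_i+D_i(x,x')$, where $D_i$ is continuous and

$$\Big|D_i(x,x')-\frac{\psi(x)-\psi(x')}2\Big|\le\frac{tw_i}2.$$

Let $\kappa_i=(tw_i-\operatorname{osc}_i\psi)/2$. Evaluating at the extrema of $\psi$, in both orders, shows that $\max D_i\ge-\kappa_i$ and $\min D_i\le\kappa_i$. If $U_i$ is connected, the range of $D_i$ is an interval, so some pair has $|D_i|\le(\kappa_i)_+$. If $\psi=0$, every pair does.

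Choose such a pair for each study. By (A.1), the mean vectors are within $\|\cdot\|_s$-distance $4\lambda+1\le3$. The targets differ by $2\lambda f(x_\star)$. Lemma A.1 gives $r^*\ge\lambda(\rho'-2r^*)$, which is the claim. □

### A.2 The cube-root law

*Proof of Theorem 5.1.* We verify (A.1) in two ways and then let $\rho'\uparrow\rho$.

**The bound in $K$.** We use Bang's argument. Let $\nu_i$ be a unit vector along a diameter of $U_i$, chosen arbitrarily if $U_i$ is a point. Choose signs $\sigma_i$ maximizing the norm of $S=\sum_i\sigma_i\nu_i$. The inequality $\|S-2\sigma_i\nu_i\|^2\le\|S\|^2$ gives $\sigma_i\nu_i\cdot S\ge1$.

Since $\|S\|\le K$, the surface $\psi(m)=L\,S\cdot m/K$ belongs to $\mathcal F$. It has $\operatorname{osc}_i\psi\ge W_i/K$ for every $i$. With $t=1/K$, the sum in (A.1) vanishes, and $\rho'\le(4K+2)r^*$.

**The bound in $\Lambda$.** Let $\mu_1,\mu_2,\dots$ be copies of $\mu$ and let $\gamma_1,\gamma_2,\dots$ be uniform on $[-1,1]$, all independent. Define

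$$\psi=\sum_{j\ge1}\frac{\gamma_j\,\mu_j}{j(j+1)}.$$

The coefficients have absolute sum at most one, and $\mu$ takes finitely many values. Hence $\psi\in\mathcal F$.

Studies with $w_i=0$ contribute nothing to (A.1). Fix $i$ with $w_i>0$, and let $q=\mathbb P(\operatorname{osc}_i\mu\ge w_i/2)$. From $w_i\le w_i/2+qW_i$ we get $q\ge w_i/(2W_i)$. Let $J$ be the first index with $\operatorname{osc}_i\mu_J\ge w_i/2$. It is geometric, so

$$\mathbb E\,J(J+1)=2/q^2\le8W_i^2/w_i^2.$$

Condition on all the $\mu_j$ and on the $\gamma_j$ with $j\ne J$. Let $x$ and $x'$ maximize and minimize $\mu_J$ on $U_i$. Then $Z=\psi(x)-\psi(x')$ is uniform on an interval of length at least $w_i/\{J(J+1)\}$, and $\operatorname{osc}_i\psi\ge|Z|$. Since $\int(a-|z|)_+^2\,dz=2a^3/3$,

$$\mathbb E(tw_i-\operatorname{osc}_i\psi)_+^2\le\frac23(tw_i)^3\,\frac{\mathbb E\,J(J+1)}{w_i}\le\frac{16}3\,t^3W_i^2.$$

The sum in (A.1) thus has expectation at most $16t^3\Lambda/3$. Some realization satisfies (A.1) with $t=\min\{2,(3/(4\Lambda))^{1/3}\}$, where $t=2$ if $\Lambda=0$. For this choice, $2+4/t\le4+5\Lambda^{1/3}$. □

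### A.3 Normalization for the constructions

The next two constructions have $U_\star=\{0\}$, zero nuisance bias, and an integer parameter $N$. Their sets lie in a ball $\mathcal M$ of radius $R_0$ about zero. We describe them in the normalized model

$$y_i=a+g\cdot m_i+e_i+\xi_i,\qquad\|g\|\le1,\quad|e_i|\le\frac1{2N},\quad\tau_\star=a.\tag{A.3}$$

Upper bounds on radii will hold for all such $e$. Lower bounds and simulated data will use only *affine worlds*, those with $e=0$.

This covers every $(L,H)$. Multiply the sets and $\mathcal M$ by $h>0$, multiply the noise levels by $Lh$, and measure effects in units of $Lh$. Taylor's formula gives (A.3) whenever $HhR_0^2/L\le1/N$, and all affine worlds remain available. The value of $\Lambda$ is unchanged. For fixed rational $L,H,R_0$, we can take $h$ rational with $O(\log N)$ bits.

### A.4 The spoke archive

*Proof of Theorem 5.2.* If $\Phi<10$, take $K$ copies of a unit segment, with noise chosen to give $\Lambda$, and use $\rho\ge r^*$.

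Otherwise, let $N$ be the largest even integer with $N<K$ and $2N^3\le\Lambda$. Then $N\ge2^{-1/3}(\Phi-1)-2\ge\Phi/2$. Take the $N$ spokes of Section 4.2, each with noise level $s=\sqrt{2N/\Lambda}\le1/N$. They contribute $\Lambda/2$. Add $K-N$ copies of one spoke, with noise chosen to contribute the other half. The rule (4.1) ignores these copies.

**Fixed weights.** Let $\sum_i\alpha_i=1$, and write study $i$'s set as $[0,u_i]$. Given a unit vector $g$, put $m_i=u_i$ if $\alpha_i\,g\cdot u_i>0$ and $m_i=0$ otherwise. The bias is $\sum_i(\alpha_i\,g\cdot u_i)_+$. Its average over unit vectors $g$ is $\sum_i|\alpha_i|/\pi\ge1/\pi$. Hence $\rho\ge1/\pi$.

**Adaptive weights.** Fix a world. The directions $u$ with $g\cdot u\le0$ contain a closed half-circle. A rotation by at most $\pi/N$ aligns its endpoints with spokes. So there is a $k$ with $g\cdot u_j\le\pi/N$ on $A_k$ and $g\cdot u_j\ge-\pi/N$ on $A_{k'}$, where $k'=k+N/2$. The same bounds hold for $g\cdot m_j$.

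Write $\bar\xi(A)$ for the average noise on $A$. Using $k$ in the outer minimum of (4.1), and then $k'$ in the inner maximum, gives

$$-\frac{\pi+1/2}N+\min_l\bar\xi(A_l\cap A_{k'})\ \le\ T_{\rm arc}-a\ \le\ \frac{\pi+1/2}N+\max_l\bar\xi(A_k\cap A_l).$$

Each $A_k\cap A_l$ is an initial segment of $A_k$, a final segment, or its pair of endpoints. There are therefore at most three such sets of each size, and likewise for $k'$. The probability that the maximum exceeds $4s$ or the minimum falls below $-4s$ is at most $6\sum_{n\ge1}e^{-8n}<0.05$.

It follows that $r(T_{\rm arc})\le8/N$, and $\rho/r(T_{\rm arc})\ge N/(8\pi)\ge\Phi/51$. □

### A.5 The computational barrier

A *formula* is a conjunction of at least one clause, each with one to three literals, on $n\ge2$ variables. Assignments are vectors in $\{\pm1\}^n$. We write $\mathbf e_k$ for coordinate vectors and $C$ for absolute constants.

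**Lemma A.4** (Test directions). *From a formula $\varphi$ one can compute in polynomial time a nonempty set $V\subset\mathbb Q^n$ with $|V|\le Cn^{14}$, whose members have norm at most $\sqrt{14}\cdot2^{20}$, such that:*

*(a) Every satisfying assignment $w$ has $|w\cdot v|\ge7/8$ for all $v\in V$.*

*(b) If $\varphi$ is unsatisfiable, then for all $g,d\in\mathbb R^n$ some $v\in V$ has $|g\cdot v|\le\|g\|_\infty/8$ and $|d\cdot v|\le\|d\|_\infty/8$.*

*Proof.* Consider the vectors $v\in(\frac18\mathbb Z)^n$ with at most 14 nonzero entries and $\|v\|_\infty\le2^{20}$. Put $v$ in $V$ if there are four clauses, not necessarily distinct, such that $|w\cdot v|\ge7/8$ for every assignment $w$ satisfying those four. Each check involves at most 26 variables, so the construction takes polynomial time. We have $\mathbf e_1\in V$, and (a) is immediate.

For (b), let $E$ be a two-dimensional subspace containing $g$ and $d$. Let $z_1,\dots,z_n\in\mathbb R^2$ be the rows of a basis matrix of $E$, and choose $i,j$ maximizing $|\det(z_i,z_j)|$. By Cramer's rule, $z_k=p_kz_i+q_kz_j$ with $|p_k|,|q_k|\le1$. The vectors

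$$f_k=\mathbf e_k-p_k\mathbf e_i-q_k\mathbf e_j$$

are orthogonal to $E$, and $f_i=f_j=0$.

For $\sigma\in\{\pm1\}^2$, define an assignment by $x^\sigma_k=\operatorname{sign}(p_k\sigma_1+q_k\sigma_2)$, with $\operatorname{sign}0=1$. It violates some clause $C_\sigma$. Let $I$ be the set of at most 12 variables in these four clauses.

Suppose $w$ satisfies all four, and take $\sigma=(w_i,w_j)$. Then $w_k\ne x_k^\sigma$ for some variable $k$ of $C_\sigma$. For this $k\in I$,

$$|w\cdot f_k|=|w_k-(p_k\sigma_1+q_k\sigma_2)|\ge1.\tag{A.4}$$

Let $v^0=\sum_{k\in I}n_kf_k$, with the $n_k$ independent and uniform on $\{1,\dots,2^{16}\}$. For each such $w$, fix all coefficients except the one indexed by the $k$ in (A.4). At most two of its values give $|w\cdot v^0|<1$. Only the restriction of $w$ to $I\cup\{i,j\}$ matters, and there are at most $2^{14}$ restrictions. By a union bound, some choice has $|w\cdot v^0|\ge1$ for every $w$ satisfying the four clauses.

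This $v^0$ is orthogonal to $E$. Its entries have magnitude at most $12\cdot2^{16}$ and are integers outside positions $i,j$. Round those two entries to the nearest multiples of $1/8$. The result $v$ has $\|v-v^0\|_1\le1/8$. It therefore belongs to $V$ and satisfies $|x\cdot v|\le\|x\|_\infty/8$ for all $x\in E$. □

The *block* $\mathcal A(\varphi,N)$ has one study with mechanism set $c+[-u,u]$ for every choice of

$$c=\pm\tfrac14\mathbf e_l,\qquad u=v+\frac{k}{8N}\mathbf e_j,\qquad v\in V,\quad j,l\in\{1,\dots,n\},\quad k\in\{-N,\dots,N\}.$$

It has between $N$ and $Cn^{16}N$ studies. All its sets lie in the ball of radius $2^{22}$ about zero.

**Lemma A.5** (Dichotomy).

*(a) If $\varphi$ is satisfiable, some $g$ with $\|g\|\le1$ is such that $g\cdot m$ takes every value in $[-\frac1{2n},\frac1{2n}]$ on every segment of the block.*

*(b) If $\varphi$ is unsatisfiable, and two affine worlds have means within $2/N$ in every study of the block, then their targets differ by at most $3/N$.*

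*Proof.* (a) A satisfying $w$ has $|w\cdot u|\ge3/4$ and $|w\cdot c|=1/4$. Take $g=w/n$.

(b) Let the worlds have parameters $(a,g)$ and $(a',g')$. Put $D=a-a'$ and $d=g-g'$. Every study gives

$$|D+d\cdot c|\le|g\cdot u|+|g'\cdot u|+\frac2N\le2|g\cdot u|+|d\cdot u|+\frac2N.\tag{A.5}$$

Choose $v$ by Lemma A.4(b), and choose $j$ with $|g_j|=\|g\|_\infty$. The function $t\mapsto g\cdot(v+t\mathbf e_j)$ has a zero in $[-1/8,1/8]$. The nearest grid point gives a direction $u$ with

$$|g\cdot u|\le\frac1{16N},\qquad|d\cdot u|\le\frac{\|d\|_\infty}4.$$

Finally, choose $l$ and the sign of $c$ so that $|D+d\cdot c|=|D|+\|d\|_\infty/4$. The terms in $d$ cancel in (A.5), leaving $|D|\le1/(8N)+2/N\le3/N$. □

The offset $c$ is what makes the block's size linear in $N$. Because of it, $u$ must be finely orthogonal to $g$ but only coarsely orthogonal to $d$.

*Proof of Theorem 5.3.* **The archive.** Given formulas $\varphi_0,\varphi_1$ on $n$ variables, place $\mathcal A(\varphi_0,N)$ in the first $n$ coordinates of $\mathbb R^{2n}$ and $\mathcal A(\varphi_1,N)$ in the last $n$. Let $K$ be the total number of studies. Give each study noise level

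$$s=\frac1{2Nq},\qquad q=\lceil\log_2(40K)\rceil.$$

Then $N\le K\le Cn^{16}N$ and $\Lambda\le CKN^2q^2$, so

$$G:=K+\Lambda^{1/3}\le CKq.\tag{A.6}$$

The studies with $v=\mathbf e_1$ give $\Lambda\ge N^3$, so $\Phi\ge N$.

Call the archive *decisive* if exactly one formula is satisfiable. In that case, consider the affine worlds whose means are within $1/N$ of the outcomes on the unsatisfiable block. Report the largest of their targets, or zero if there are none.

With probability at least $1-2Ke^{-q^2/2}\ge0.95$, all $|\xi_i|\le1/(2N)$. The affine part of the true world in (A.3) is then among those considered. By Lemma A.5(b),

$$r^*\le3/N\quad\text{on every decisive archive.}\tag{A.7}$$

The intervals defining the source paper's region $\Theta_U$ have half-width $s\sqrt{2\log(40K)}\le1/(2N)$. The same lemma therefore bounds the width of $\Theta_U$ by $3/N$.

**A good estimator selects the satisfiable formula.** Fix an integer $A>17/\varepsilon$ and set $N=n^A$. If $r(T)\ge G^{1-\varepsilon}\cdot3/N$ on decisive archives with arbitrarily large $n$, then (A.7) proves (a). Suppose otherwise. By (A.6), all decisive archives with large $n$ then satisfy

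$$r(T)=O\big(n^{16}N^{-\varepsilon}\log n\big)=o(1/n).$$

In particular, $r(T)<1/(4n)$ for large $n$.

Generate Gaussian outcomes with noise level $s$, with mean $0$ on block 0 and mean $1/(2n)$ on block 1. This requires no knowledge of a satisfying assignment. The rounded outcomes can be sampled in polynomial time to within $0.01$ in total variation. By Lemma A.5(a):

- If $\varphi_1$ is satisfiable, these means come from a world with target $0$ and gradient supported on block 1.
- If $\varphi_0$ is satisfiable, they come from a world with target $1/(2n)$ and gradient supported on block 0.

Select $\varphi_1$ if $T<1/(4n)$, and select $\varphi_0$ otherwise. On a decisive archive, this picks the satisfiable formula with probability at least $0.94$. A majority vote over $O(\log n)$ repetitions reduces the error to $1/(4n)$.

**Selection solves satisfiability.** We follow Selman's argument. Given $\varphi$, add dummy variables so that $n$ is large. Process the variables in order. At each step, form two formulas by appending to the current formula a unit clause that fixes the next variable to $-1$ or to $+1$. Keep the selected one.

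If the current formula is satisfiable, then either both choices are satisfiable or the archive is decisive. A satisfiable $\varphi$ therefore yields a satisfying assignment with probability at least $3/4$. Accept only after checking that assignment. This places 3-SAT in $\mathsf{RP}$, a contradiction, and proves (a).

**Part (b).** Let $k=2^{23}/s$, which is an integer. Replace each study by $k^2$ copies with noise level $ks=2^{23}$. This level is at least the diameter of every set.

The copies may have different mechanisms. However, the average of those mechanisms lies in the same segment, so the average outcome obeys (A.3) with noise level $s$. Hence (A.7) still holds.

The new size $K'=k^2K$ is polynomial in $n$ and satisfies $(K')^{1/3}\le CKq$. Repeating the argument with $G=(K')^{1/3}$ gives $r(T)\ge(K')^{(1-\varepsilon)/3}r^*\ge(K')^{1/3-\varepsilon}r^*$ on arbitrarily large archives. □

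### A.6 Efficient fixed weights

*Proof of Corollary 5.4.* Write the sets as $c_i+[-u_i,u_i]$ and $c_\star+[-u_\star,u_\star]$. For $\sum_i\alpha_i=1$, let $M_\alpha$ have columns

$$\sum_i\alpha_ic_i-c_\star,\quad u_\star,\quad\alpha_1u_1,\ \dots,\ \alpha_Ku_K.$$

Maximizing over affine surfaces, and using convexity and sign symmetry, gives

$$\operatorname{Bias}(\alpha)=L\max_{\|x\|_\infty\le1}\|M_\alpha x\|+\sum_i\beta_i|\alpha_i|.$$

In dual form, Nesterov's theorem states that for $P\succeq0$, the value $\min\{\operatorname{tr}D:D\text{ diagonal},\ D\succeq P\}$ lies between $\max_{\|x\|_\infty\le1}x^\top Px$ and $\pi/2$ times that maximum. Consider the convex program

$$\text{minimize}\quad Lz+\sum_i\beta_i|\alpha_i|+2\Big(\sum_i\alpha_i^2s_i^2\Big)^{1/2}$$

over $\alpha$, $z$ and diagonal $D$, subject to

$$\sum_i\alpha_i=1,\qquad\operatorname{tr}D\le z,\qquad\begin{pmatrix}zI&M_\alpha\\M_\alpha^\top&D\end{pmatrix}\succeq0.$$

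By the Schur complement, every feasible objective value is at least $R(\alpha)$, and the minimum is at most $\sqrt{\pi/2}\,\rho$.

The minimum is at least $2(\sum_is_i^{-2})^{-1/2}$. Comparison with $\alpha=\mathbf e_1$ confines the minimizers to a ball whose radius has polynomial bit length. The ellipsoid method therefore finds rational weights within 1% of optimal in polynomial time. With polynomially many digits, rounding the outcomes adds at most $0.01\rho$. By Theorem 5.1, the resulting radius is at most $1.3\rho\le8\Phi\,r^*$. □

### A.7 Disconnected sets

*Proof of Proposition 5.5.* For the upper bound, apply Lemma A.3 with $\psi=0$ and $t=\min\{2,2/\sqrt\Lambda\}$.

For the example, take $\mathcal M=[0,5]$, $U_\star=\{0\}$, and $U_i=\{0,i\}$ for $i=1,\dots,5$. Let $\beta_i=0$ and $s_i=s=\sqrt{55/\Lambda}$. The means are $a+t_i\,g\,i$, with $t_i\in\{0,1\}$ and $|g|\le1$. Averaging the worst bias over $g=\pm1$ gives $\operatorname{Bias}(\alpha)\ge\sum_ii|\alpha_i|/2$. Hence $\rho\ge1/2$.

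With probability above $0.95$, all $|\xi_i|\le3s$. Report the largest target $a'$ among worlds $(a',g',t')$ that fit every outcome within $3s$, or zero if there are none. There are four patterns $(t_i,t_i')$ and five studies, so two indices $i\ne j$ share a pattern.

Put $D=a-a'$ and $d=t_ig-t_i'g'$. On the noise event, $|D+di|\le6s$ and $|D+dj|\le6s$. Eliminating $d$ gives

$$|D|\le6s\,\frac{i+j}{|i-j|}\le54s.$$

Therefore $\rho/r^*\ge1/(108s)\ge\sqrt\Lambda/801$. □
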